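# RELATIVE REWARD STRENGTH AUTOMATA WITHOUT A PROBABILITY FLOOR: ALMOST SURE OPTIMALITY AT LOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning automaton G1 of Simha and Kurose, which stores one reward for each action. Its convergence theorem holds every action probability above a fixed positive floor, so the limit is never optimal. We determine exactly how fast the floor may be lowered to zero. For continuous rewards with distinct means, and for binary rewards, we show that no floor is needed at all. The probability of the best action then tends to one almost surely, and with stepsize $1/n$ the regret is almost surely $O(\log n)$.

## 1. Introduction

A learning automaton chooses among $K$ actions at random and adjusts its action probabilities in response to random rewards. The basic questions are whether the probability of the best action tends to one, and how much reward is lost on the way.

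Classical schemes react only to the current reward, while estimator schemes [12] average the whole history. Simha and Kurose [10] proposed an intermediate design, algorithm G1, which compares the latest rewards of all the actions. Their Theorem 1 assumes that all action probabilities are held above a constant $q_{min}>0$, and that the stepsizes satisfy $a_n\to0$ and $\sum a_n=\infty$. It states that the probability of the best action converges in probability to $1-(K-1)q_{min}$. The floor prevents an unlucky reward from eliminating the best action, at the price of a loss that grows linearly with time. The simulations in [10] use $q_{min}=0$, which the theorem does not cover. We know of no later analysis of that case.

In this paper we allow the floor $q_n$ at step $n$ to be constant, vanishing or identically zero. For regularly decreasing stepsizes we prove the following.

- G1 converges almost surely in every environment with a unique best action if and only if $a_n\log n\to0$ and $\sum q_n=\infty$.
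- For continuous rewards with distinct means, and for binary rewards, the condition on the floor can be dropped.
- In these cases, with a vanishing or zero floor, the regret is almost surely $O(\sum_{m\le n}(a_m+q_m))$. This order is attained.

Section 2 fixes the model. Section 3 discusses earlier work and states the convergence theorems. Sections 4 and 5 treat routing and the cost of learning, and Section 6 concludes. The proofs are in the Appendix.

## 2. S-Model Automata

We use the following notation.

- There are $K\ge2$ actions. Action $i$ returns independent rewards with distribution $F_i$ on $[0,1]$ and mean $\mu_i$.
- Action 1 is the unique best action, and $\delta=\mu_1-\max_{j\ne1}\mu_j>0$.
- $P_i^{(n)}$ is the probability of choosing action $i$ at step $n$.
- $s_i^{(n)}$ is the latest reward of action $i$ once step $n$ has been played. The initial value $s_i^{(0)}$ comes from trying action $i$ once.
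- The floors form a deterministic nonincreasing sequence $q_n\to q\ge0$, with $P_i^{(1)}>q_1$ for all $i$. We put $q_{max}=1-(K-1)q$, so that $q_{max}=1$ when $q=0$.

## 3. Relative Reward Strengths with a Vanishing Floor

### 3.1 Using Very Old Information

Convergence without forced exploration is known for some schemes that use only the fresh reward. Lamberton, Pagès and Tarrès [6] studied the two-action linear reward-inaction scheme. It can converge to the wrong action for stepsizes of order $n^{-\gamma}$, $\gamma<1$, but is reliable for small stepsizes of order $1/n$. Mei et al. [8] proved almost sure convergence of the softmax gradient bandit when the means are distinct.

These analyses do not apply to G1, whose update is driven by old rewards. The theory of stochastic approximation with unbounded delays of Redder, Ramaswamy and Karl [9] does not apply either. It requires the sum of the stepsizes over the age of the information to tend to zero. By Theorem 3 below, this fails for G1 without a floor, since an inferior action is sampled only $O(\sum_{m\le n}a_m)$ times in $n$ steps. Moreover, a stored reward influences its own lifetime, so it is a biased estimate of the mean.

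Our proof rests on two properties of G1. First, one good reward gives the best action a chance of recovery that is bounded below, however small its probability has become. Second, G1 rejects an infeasible move instead of truncating it, and what remains of a small probability is enough to keep the action in use.

### 3.2 Update Algorithm

At step $n$ an action is drawn from $P^{(n)}$ and its stored reward is overwritten. The set $A^{(n)}$ of *active* actions is then built as in [10], with $q_n$ in place of $q_{min}$:

(i) Order the actions by decreasing $s_i^{(n)}$, breaking ties by index, and admit the first.

(ii) Admit each later action $j$ if $P_j^{(n)}+a_n(s_j^{(n)}-\bar s)>q_n$. Here $\bar s$ is the average stored reward of $j$ and the actions already admitted.

Let $\lambda_n$ be the average of $s_i^{(n)}$ over $A^{(n)}$.

**Algorithm G1:**
$$P_i^{(n+1)}=\begin{cases}P_i^{(n)}+a_n\,(s_i^{(n)}-\lambda_n),& i\in A^{(n)},\\ P_i^{(n)},& i\notin A^{(n)}.\end{cases}\tag{1}$$

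Throughout the paper the stepsizes are deterministic, positive and nonincreasing, with
$$a_n\to0,\qquad D=\sup_n\Big(\frac1{a_{n+1}}-\frac1{a_n}\Big)<\infty.\tag{2}$$
Hence $\inf_n na_n>0$ and $\sum a_n=\infty$. This class contains $cn^{-\gamma}$ for $c>0$ and $0<\gamma\le1$, and both decreasing schedules simulated in [10].

### 3.3 Convergence

**THEOREM 1:** Let $a_n\log n\to0$. Then $P_1^{(n)}\to q_{max}$ almost surely under any one of the following conditions:

(i) $\sum q_n=\infty$.

(ii) The $F_i$ are continuous (have no atoms) and their means are distinct.

(iii) All rewards lie in $\{0,1\}$.

In cases (ii) and (iii) one may take $q_n\equiv0$, and then $P_1^{(n)}\to1$ almost surely.

**PROOF:** (see Appendix)

Continuous rewards are the model specified in [10]. The next result shows that the conditions on the two sequences are exact.

**THEOREM 2:** Let $K=2$.

(a) Let $F_1$ be uniform on $\{0,1\}$, and let $F_2$ be the law of $U^2$ with $U$ uniform on $[0,1]$. If $\sum q_n<\infty$, then $P_1^{(n)}\to0$ with positive probability.

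(b) Let $F_1$ be uniform on $[0,1]$ and $F_2$ uniform on $[0.4,0.5]$. If $a_n\log n\not\to0$, then for every choice of floors the event $P_1^{(n)}\to q_{max}$ has probability zero.

**PROOF:** (see Appendix)

We do not use the argument of [10]. It needs $\sum a_n^2<\infty$, and it gives the stored rewards their unconditional means after conditioning on the current state.

Our stepsize assumptions are not implied by those stated in [10]. When $q>0$, however, our proof of (i) uses $D<\infty$ only through $\sum a_n=\infty$. For a fixed positive floor it therefore covers every nonincreasing sequence with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

## 4. Applications to Routing

In the routing model of [10], an action is a route and a reward is a bounded measure of its reliability or speed. A fixed floor sends a fixed fraction of all messages over each inferior route forever. By Theorem 1 this is unnecessary. If acknowledgments report only success or failure, the source needs one stored bit and one probability per route, and no forced probing. Almost surely, the fraction of messages sent over the best route tends to one. For arbitrary bounded measurements, a floor as small as $1/(n\log n)$ suffices.

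## 5. Cost Incurred During Learning

Define the regret and its comparison sequence by
$$R_n=\sum_{m\le n}\sum_{j\neq1}(\mu_1-\mu_j)(P_j^{(m)}-q),\qquad \Gamma_n=\sum_{m\le n}(a_m+q_m-q).$$
When $q=0$, the fractional reward ratio of [10] has expectation $1-E[R_n]/(n\mu_1)$.

**THEOREM 3:** Let $a_n\log n\to0$.

(a) In each case of Theorem 1, $R_n=O(\Gamma_n)$ almost surely. In the environment of Theorem 2(b), also $\liminf R_n/\Gamma_n>0$ almost surely.

(b) There is a constant $c_0$, depending only on the environment, such that $E[R_n]=O(\Gamma_n)$ whenever $q=0$ and $\liminf n\min(a_n,q_n)>c_0$.

**PROOF:** (see Appendix)

Thus the algorithm called G1/n in [10], run with no floor, has almost surely $O(\log n)$ regret in cases (ii) and (iii). Taking $a_n=q_n=c/n$ for large $n$, with $c>c_0$, gives expected regret $O(\log n)$. This is the order of the Lai–Robbins lower bound [5]. Taking $(\log\log n)/n$ instead gives $O(\log n\log\log n)$ in every environment, without tuning.

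Bounds of this kind are known for other gradient schemes [3,7], and policies that keep sample means can have even smaller almost sure regret [2]. What is new here is that G1 achieves these orders with neither importance weights nor sample means.

## 6. Conclusions

Algorithm G1 does not need a fixed floor. A nonsummable floor is exactly what is required in general environments, and none is required for binary rewards or for continuous rewards with distinct means. Two questions remain open: whether Theorem 1(ii) allows ties among the inferior actions, and what happens for irregular stepsizes.

## REFERENCES

[1] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[2] W. Cowan and M. N. Katehakis, "Asymptotic Behavior of Minimal-Exploration Allocation Policies: Almost Sure, Arbitrarily Slow Growing Regret," arXiv:1505.02865.

[3] D. Denisov and N. Walton, "Regret Analysis of a Markov Policy Gradient Algorithm for Multi-arm Bandits," arXiv:2007.10229.

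[4] D. A. Freedman, "On Tail Probabilities for Martingales," *Ann. Probab.*, Vol 3, 1975.

[5] T. L. Lai and H. Robbins, "Asymptotically Efficient Adaptive Allocation Rules," *Adv. Appl. Math.*, Vol 6, 1985.

[6] D. Lamberton, G. Pagès and P. Tarrès, "When Can the Two-Armed Bandit Algorithm Be Trusted?," *Ann. Appl. Probab.*, Vol 14, 2004.

[7] T. Lattimore, "A Lyapunov Analysis of Softmax Policy Gradient for Stochastic Bandits," arXiv:2603.26547.

[8] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári and D. Schuurmans, "Small Steps No More: Global Convergence of Stochastic Gradient Bandits for Arbitrary Learning Rates," *NeurIPS*, 2024.

[9] A. Redder, A. Ramaswamy and H. Karl, "Stability and Convergence of Distributed Stochastic Approximations with Large Unbounded Stochastic Information Delays," arXiv:2305.07091.

[10] R. Simha and J. F. Kurose, "Relative Reward Strength Algorithms for Learning Automata with Applications to Routing in Computer Networks," COINS Technical Report 88-05, University of Massachusetts, 1988.

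[11] P. Tarrès and P. Vandekerkhove, "On Ergodic Two-Armed Bandits," arXiv:0905.0463.

[12] M. A. L. Thathachar and P. S. Sastry, "A New Approach to the Design of Reinforcement Schemes for Learning Automata," *IEEE Trans. on Systems, Man & Cybernetics*, Vol SMC-15, 1985.

[13] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.

[14] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," *ICML*, 2003.

## 7. Appendix

Several ideas are borrowed. Identity (3) is an instance of the Poisson equation method [1]. The squared distance in Lemma 9 is the usual potential for projected gradient methods [14]. Lemma 10 plays the part of the "brake" estimate in [11]. Separating the actions chosen finitely often from the rest is also the starting point of [8].

We use the following definitions.

1. $\Pr_n$ and $E_n$ are conditional on the history before step $n$. The state $(P^{(n)},s^{(n-1)})$ is a time-inhomogeneous Markov chain. The lemmas hold from any feasible state, and hence also from stopping times.
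2. We write
$$\tau(l,m)=\sum_{r=l}^{m-1}a_r,\quad d_n=q_{max}-P_1^{(n)}\ge0,\quad g_n=a_n+q_n-q,\quad z_n=\frac{(P_1^{(n)}-q_n)P_1^{(n)}}{a_n}.$$
3. Let $\kappa=(1-Kq)/2$ and $p_0=\kappa/(2K^2)$. Time $n$ is *safe* if $P_1^{(n)}\ge q_n+p_0$.
4. A reward of action 1 is *favorable* if it is at least $\mu_1$. A reward of $j\ne1$ is favorable if it is at most $\mu_j$. Each reward is favorable with probability at least some $\rho>0$.
5. Let $\xi_j^{(n)}=s_j^{(n)}-\mu_j$ and $e_j^{(n)}=s_j^{(n)}-E_n[s_j^{(n)}]$. Then $|e_j^{(n)}|\le1$ and $E_n[(e_j^{(n)})^2]\le P_j^{(n)}$. Since $E_n[\xi_j^{(n)}]=(1-P_j^{(n)})\xi_j^{(n-1)}$,
$$P_j^{(n)}\xi_j^{(n)}=(1-P_j^{(n)})(\xi_j^{(n-1)}-\xi_j^{(n)})+e_j^{(n)}.\tag{3}$$
6. Positive constants $c,C$ may change from line to line. They depend only on the environment, on $q$, and on any parameter shown as a subscript. "Large $n$" means beyond a deterministic threshold, which may also depend on the two sequences. In particular, $1-Kq_n\ge\kappa$ for large $n$.

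We also use four standard facts [4,13].

- *Freedman's inequality.* A martingale started at 0, with increments bounded by $b$ and total conditional variance at most $v$, reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.
- *The martingale strong law.* A martingale with bounded increments is almost surely $o(v_n)+O(1)$, where $v_n$ is its accumulated conditional variance.
- *Lévy's zero-one law.* For any event $\mathcal E$ determined by the process, $\Pr_n[\mathcal E]\to1_{\mathcal E}$ almost surely.
- *The conditional Borel–Cantelli lemma.* Almost surely, action $j$ is chosen infinitely often if and only if $\sum_nP_j^{(n)}=\infty$.

**LEMMA 1:**

(a) $P_i^{(n)}>q_n$ and $|P_i^{(n+1)}-P_i^{(n)}|\le a_n$.

(b) Action $i$ is active if its stored reward is maximal, or if $P_i^{(n)}\ge q_n+a_n$.

(c) If $i$ and $j$ are active, then $P_j-P_i$ changes by $a_n(s_j^{(n)}-s_i^{(n)})$. If also $s_i^{(n)}$ is maximal, then $P_i$ gains at least $a_n(s_i^{(n)}-s_j^{(n)})/K$.

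(d) If $i$ is active, then $P_i^{(n)}>a_n(\max_js_j^{(n)}-s_i^{(n)})/K$.

**PROOF:** Later admissions can only lower the average, so an admitted action ends above $q_n$. This gives (a) by induction. In the test for action $i$ we have
$$(\max_js_j-s_i)/K\le\bar s-s_i<1,$$
and $\bar s=s_i$ if $s_i$ is maximal. This gives (b) and (d). Part (c) follows from (1). □

**LEMMA 2:** Let $\eta>0$, $h=q_n+\eta$ and $\tau(n,n')\le B\eta$. Let $\Omega(n,n',\eta)$ be the event that
$$\Big|\sum_{r=l}^{m-1}a_r\xi_j^{(r)}\Big|\le\eta$$
for all $j$ and all $n\le l\le m\le n'$ such that $P_j\ge h$ on $[l,m)$. This event fails with conditional probability at most $C_B\exp(-c_B\eta h/a_n)$.

**PROOF:** Drop the index $j$ and put $w_r=a_r(1/P^{(r)}-1)$. By (3),
$$a_r\xi^{(r)}=w_r(\xi^{(r-1)}-\xi^{(r)})+a_re^{(r)}/P^{(r)}.$$
On an interval where $P\ge h$,
$$0\le w_r\le a_n/h,\qquad |w_{r+1}-w_r|\le(a_r-a_{r+1})/h+a_na_r/h^2.$$
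Summation by parts bounds the absolute value of the sum of the first terms by $(3+B)a_n/h$. We may assume that this is at most $\eta/2$, since otherwise the lemma is trivial for a large $C_B$.

The martingale $\sum_ra_re^{(r)}1\{P^{(r)}\ge h\}/P^{(r)}$ has increments bounded by $a_n/h$ and total conditional variance at most $B\eta a_n/h$. Apply Freedman's inequality with $x=\eta/4$ and sum over $j$. □

**LEMMA 3:** Suppose that $\Omega(n,n',\eta)$ occurs, $a_n\le\eta$ and $P_1^{(n)}\ge q_n+8K\eta$. Then for every $m\in[n,n']$,
$$P_1^{(m)}\ge P_1^{(n)}-4K\eta.\tag{4}$$
Further, for $j\ne1$ let $l$ be the least index in $[n,m]$ such that $P_j\ge h$ on $[l,m)$. Then
$$P_j^{(m)}-P_j^{(l)}\le P_1^{(m)}-P_1^{(l)}-\delta\,\tau(l,m)+2\eta.\tag{5}$$
Either $l=n$ or $P_j^{(l)}\le q_n+2\eta$. In both cases $P_j^{(l)}\le P_j^{(n)}+2\eta$.

**PROOF:** The last two statements follow from Lemma 1(a). If $P_1\ge h$ on $[n,m)$, then both 1 and $j$ are active on $[l,m)$, and Lemma 1(c) gives (5).

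Suppose that $m$ is the first violation of (4). Then $P_1\ge h$ on $[n,m)$, so (5) holds, and $P_1^{(m)}\le P_1^{(l)}$. Hence $P_j^{(m)}\le P_j^{(n)}+4\eta$ for every $j\ne1$. Summing over $j$ contradicts the violation. So (4) always holds, and therefore so does (5). □

**LEMMA 4:** There is a constant $L\ge8K$ with the following property. For large $n$, if $z_n\ge L$, then with conditional probability at least $1/2$ there is a safe time $m\ge n$ with $\tau(n,m)\le C$.

**PROOF:** We may assume that $p=P_1^{(n)}-q_n<p_0$. Put $\eta=p/(8K)$. Then $a_n\le\eta$ and $\eta h/a_n\ge z_n/(8K)^2$. Let $n'$ be the first index with $\tau(n,n')\ge3Kp/\delta$. By Lemma 2, with $B=24K^2/\delta+1$, the event $\Omega(n,n',\eta)$ fails with probability at most $Ce^{-cz_n}$.

We claim that on this event $P_1$ reaches $q_n+2p$ by time $n'$. Suppose not. By (4), $P_1$ varies by at most $3p/2$ on $[n,n']$. By (5), no probability exceeds its value at time $n$ by more than $2p$. Consequently none falls below that value by more than $2(K-1)p$.

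An action $j$ with $P_j^{(n)}\ge1/K$ has $P_j^{(n)}>q_n+2Kp$. So $j\neq1$ and $P_j$ stays above $h$. Now (5), with $l=n$ and $m=n'$, gives $-2(K-1)p\le2p-3Kp$, which is false. This proves the claim.

When $P_1$ first reaches $q_n+2p$, both $p$ and $z$ have at least doubled. Repeat the argument until a safe time is reached. The total failure probability is at most $\sum_{k\ge0}Ce^{-c2^kL}$, which is below $1/2$ for large $L$. Each stage has $\tau$-length at most $Cp$, and the successive values of $p$ sum to at most $2p_0$. □

**LEMMA 5:** Let $a_n\log n\to0$ and $0<\epsilon\le p_0$. There is a random index $N_\epsilon$, with all moments finite, such that $d_m\le2\epsilon$ whenever $n\ge N_\epsilon$ is safe and $\tau(n,m)\ge7/\delta$.

**PROOF:** Put $\eta=\epsilon/(8K)$. For each $n$ let $n'$ be the first index with $\tau(n,n')\ge6/\delta$. For large $n$, the event $\Omega(n,n',\eta)$ fails with probability at most $C_\epsilon e^{-c_\epsilon/a_n}$, which decays faster than any power of $n$. Let $N_\epsilon$ be the first index beyond all failures from which on $a_n\le\eta$, $1-Kq_n\ge\kappa$ and $K(q_n-q)\le\epsilon$.

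Let $n\ge N_\epsilon$ be safe. By (4), $P_1\ge P_1^{(n)}-\epsilon/2$ on $[n,n']$. Choose $m\in[n,n']$ to minimize $P_1^{(m)}-\delta\tau(n,m)/2$. Comparison with $n'$ shows that $\delta\tau(n,m)/2\ge2$. By minimality and (5),
$$P_j^{(m)}\le P_j^{(l)}-\delta\tau(l,m)/2+2\eta\qquad(j\ne1).$$
If $l=n$, the right side is negative. So $l>n$, and $P_j^{(m)}\le q_n+4\eta$.

It follows that $P_1^{(m)}\ge1-(K-1)q_n-\epsilon/2$, and in particular $m$ is safe. Repeating the argument from $m$ onward gives $P_1\ge1-(K-1)q_n-\epsilon$ at all later times. □

The next two lemmas take the automaton from an arbitrarily small $z_n$ to $z_m\ge L$.

**LEMMA 6:** There is an integer constant $N\ge8K/\delta$ with the following property. Let $W$ be a positive integer. Suppose that from time $t$ on the actions are drawn independently from a fixed distribution $\pi$ on a set $H\not\ni1$, with $\pi_j\ge1/W$ on $H$. Put $l=t+NW$. Then with probability at least $c$, every $j\in H$ satisfies
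$$\xi_j^{(r)}\le0\quad(l\le r<l+N),\qquad\sum_{r=l}^{m-1}a_r\big(\xi_j^{(r)}-\delta/2\big)\le0\quad(m>l).\tag{6}$$

**PROOF:** Let $S_j(u)=\sum_{r=l}^{l+u-1}\xi_j^{(r)}$. Since $E[\xi_j^{(r)}\xi_j^{(r')}]\le(1-\pi_j)^{|r-r'|}$, we have $E[S_j(u)^2]\le2u/\pi_j$.

Put $u_0=\lceil N/\pi_j\rceil$ and $u_{i+1}=\lfloor(1+\delta/4)u_i\rfloor+1$. By Chebyshev's inequality, $S_j(u_i)\le\delta u_i/4$ for all $i$, except with probability $C/N$. Since $|\xi_j|\le1$, the event
$$\mathcal B=\{S_j(u)\le\delta u/2\text{ for all }j\in H\text{ and all }u\ge N/\pi_j\}$$
therefore has probability at least $1-C/N$.

Let $\nu$ count the rewards that are stored by some $j\in H$ at some time in $[l,l+N/\pi_j]$. Then $E[\nu]\le K(N+1)$. Except with probability $Ke^{-N}+1/4$, every action of $H$ is chosen in $[t,l)$ and $\nu\le4K(N+1)$.

Fix such a sequence of actions. The $\nu$ rewards are all favorable with probability at least $\rho^{4K(N+1)}$. Conditioning on this leaves the rewards independent and makes them stochastically smaller, so it cannot lower the probability of $\mathcal B$. For a large constant $N$, both events thus occur with probability at least $\rho^{4K(N+1)}/2$.

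In that case the first part of (6) holds, and $S_j(u)\le\delta u/2$ for every $u\geq 1$. The second part follows by summation by parts, since $a_r$ is nonincreasing. □

**LEMMA 7:** For large $n$, if $s_1^{(n-1)}\ge\mu_1$, then with conditional probability at least $c$ there is an $m\ge n$ with $\tau(n,m)\le1$ and $z_m\ge L$.

**PROOF:**

CASE 1: $q>0$. Let $J=\lceil KL/(\delta q)\rceil$. With probability at least $(q\rho)^{K+J}$, the next steps choose each action once and then action 1 a further $J$ times, all with favorable rewards. During the last $J$ steps, action 1 leads every other action by at least $\delta$.

If no other action is active at one of these steps $m$, then $P_1^{(m)}-q_m\ge\kappa-Ka_m$, and $z_m\ge L$ for large $n$. Otherwise let $m=n+K+J$. By Lemma 1(c), $P_1$ gains at least $J\delta a_m/K$ during these steps, so again $z_m\ge L$.

CASE 2: $q=0$. Put $a=a_n$, $h=q_n+\sqrt a$ and $W=\lceil1/h\rceil$. For large $n$,
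$$Wa\le2h,\qquad q_n+Wa\ge q_n+a/h\ge h/2.$$
We work in the window $[n,n+MW]$, where the constant $M\ge L$ is fixed at the end of the proof. For large $n$ the window has $\tau$-length at most 1, and by (2) its stepsizes lie in $[a/2,a]$. No probability moves by more than $2Mh$ within it.

Call $j$ *heavy* if $P_j^{(n)}\ge(2M+2)h$, and *light* otherwise. Heavy actions exist for large $n$ and are active throughout the window. If action 1 is heavy, then $z_n\ge L$ already. So assume that it is light.

*Comparison with independent sampling.* For heavy $j$ define $\pi_j$ by $\beta\pi_j=P_j^{(n)}-2Mh$, with $\beta$ chosen so that $\sum\pi_j=1$. Then
$$1-K(2M+2)h\le\beta\le1,\qquad\pi_j\ge1/W.$$
On every path, $P_j\ge\beta\pi_j$ throughout the window. Hence, given the past, any event concerning the later actions and rewards in the window has probability at least $\beta^{MW}\ge c$ times its probability under independent sampling from $\pi$.

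*One round.* A round starts at a time $t=n+M'W$, with action 1 not chosen since time $n$. The first round has $M'=0$. Let $k$ be a light action with the largest stored reward among light actions, so that $s_k\ge\mu_1$. Put
$$l=t+NW,\qquad J=\lceil4K(M'+N+2L+2)/\delta\rceil.$$
By the comparison and Lemma 6, with probability at least $c$ only heavy actions are chosen in $[t,l+JW)$, and (6) holds for all heavy $j$ up to time $l+JW$.

On this event put $G_m=P_k^{(m)}-P_k^{(l)}$. We show by induction, for $l\le m\le l+JW$, that $k$ is active on $[l,m)$ and
$$G_m\ge\max\{0,\ \delta\tau(l,m)/(2K)-a\}.\tag{7}$$
During $[l,l+N)$, action $k$ has the maximal stored reward and leads the heavy actions by at least $\delta$. So Lemma 1 gives the claim for $m\le l+N$.

Suppose that the claim holds up to some $m\ge l+N$. Then $G_m\ge\delta Na/(4K)-a\ge a$. So $k$ is active at step $m$, and $G_{m+1}\ge0$. For heavy $j$, Lemma 1(c) and (6) give
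$$P_j^{(m+1)}-P_j^{(l)}\le G_{m+1}-\delta\tau(l,m+1)/2.$$
For light $j$, let $r\in[l,m+1]$ be least such that $j$ is active on $[r,m+1)$. Lemma 1(a,b) gives $P_j^{(r)}\le P_j^{(l)}+a$. Since $s_j\le s_k$ and $G_r\ge0$,
$$P_j^{(m+1)}-P_j^{(l)}\le a+G_{m+1}-G_r\le a+G_{m+1}.$$
Summing over all actions gives $0\le KG_{m+1}+Ka-\delta\tau(l,m+1)/2$. This completes the induction.

Now $P_k^{(l)}\ge q_n-(M'+N)Wa$. So at $m=l+JW$, (7) gives
$$P_k^{(m)}\ge q_n+(2L+1)Wa.$$
If $k=1$, then $z_m\ge2LW\cdot h/2\ge L$, and we are done.

If $k\ne1$, then $P_k\ge h/2$ for the next $W$ steps. With probability at least $W(h/2)\rho\beta^W\ge c$, exactly one of these steps chooses $k$, its reward is favorable, and the other steps choose heavy actions. The stored reward of $k$ is then below $\mu_1$, and the other light rewards are unchanged. Start a new round, with $M'$ replaced by $M'+N+J+1$.

No action other than 1 can serve as $k$ twice, so $k=1$ within $K$ rounds. Take $M$ to be the value of $M'$ after $K$ rounds. It depends only on $K,\delta,N$ and $L$. □

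**LEMMA 8:** There is a constant $T_0$ with the following property. For large $n$, if $s_1^{(n-1)}\ge\mu_1$, then with conditional probability at least $c$ there is a safe $m\ge n$ with $\tau(n,m)\le T_0$. If $a_n\log n\to0$, then $d_n\to0$ almost surely on the event that $s_1^{(n)}\ge\mu_1$ infinitely often.

**PROOF:** The first statement combines Lemmas 7 and 4. Fix $t$. On the stated event, the conditional probability that no time after $t$ is safe is at most $1-c$ infinitely often. By Lévy's zero-one law, some time after $t$ is almost surely safe. As $t$ is arbitrary, Lemma 5 applies for every $\epsilon$. □

**LEMMA 9:** Let $\epsilon_0=\min\{q_{max}/4,\ \delta/(4D)\}$. There are functions $V_n$ of the state such that
$$d_n^2/(2a_n)-K\le V_n\le d_n^2/a_n+K\qquad\text{if }d_n\le q_{max}/2,\tag{8}$$
and, for large $n$ with $d_n\le\epsilon_0$,
$$V_{n+1}-V_n\le-\delta d_n/2+Cg_n+\zeta_n.\tag{9}$$
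Here $E_n[\zeta_n]=0$, $|\zeta_n|\le K$ and $E_n[\zeta_n^2]\le2Kd_n$. Consequently, $\sum_{m\le n}d_m=O(\Gamma_n)$ almost surely on the event $d_n\to0$.

**PROOF:** Let $P^*=(q_{max},q,\dots,q)$ and $y^{(n)}=P^{(n)}-P^*$. Then $d_n^2\le\|y^{(n)}\|^2\le2d_n^2$. Put $f_j(x)=(1-P_j^*/x)(1-x)$ and
$$V_n=\frac{\|y^{(n)}\|^2}{2a_n}+\sum_jf_j(P_j^{(n)})\,\xi_j^{(n-1)},\qquad\zeta_n=\sum_j\frac{y_j^{(n)}}{P_j^{(n)}}\,e_j^{(n)}.$$
In the region $d\le q_{max}/2$ we have $|y_j|\le P_j$, and the $f_j$ are bounded by 1 and $C$-Lipschitz. (If $q=0$, then $f_j(x)=1-x$ for $j\ne1$.) This gives (8) and the bounds on $\zeta_n$.

Let $d_n\le\epsilon_0$ with $n$ large. Action 1 is active, and an inactive $j$ has $0<y_j^{(n)}\le g_n$. Since $\sum_jy_j^{(n)}=0$,
$$\frac{\|y^{(n+1)}\|^2-\|y^{(n)}\|^2}{2a_n}\le\sum_{j\in A^{(n)}}y_j^{(n)}(s_j^{(n)}-\lambda_n)+Ka_n\le-\delta d_n+\sum_jy_j^{(n)}\xi_j^{(n)}+2Kg_n.$$
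By (3),
$$\sum_jy_j^{(n)}\xi_j^{(n)}=\sum_jf_j(P_j^{(n)})(\xi_j^{(n-1)}-\xi_j^{(n)})+\zeta_n.$$
The sum on the right cancels the change in the second term of $V_n$, up to an error $Ca_n$. Replacing $a_n$ by $a_{n+1}$ in the denominator adds at most $D(d_n+a_n)^2\le\delta d_n/2+a_n$. This proves (9).

Let $\Lambda$ be the least index, beyond the threshold for (9), such that $d_m\le\epsilon_0$ for all $m\ge\Lambda$. Let $X_n=\sum_{m\le n}\zeta_m1\{d_m\le\epsilon_0\}$. When $\Lambda<\infty$, sum (9) from $\Lambda$ and use (8) and $1/a_m=O(m)$. This gives, for all $n$,
$$\sum_{m\le n}d_m\le C'(\Lambda+\Gamma_n)+2X_n/\delta,\tag{10}$$
where the deterministic constant $C'$ may depend on the two sequences. By the martingale strong law, $X_n=o(\sum_{m\le n}d_m)+O(1)$. The last assertion follows. □

**LEMMA 10:** Let $\gamma>0$. Suppose that on some path, for all sufficiently late $n$, either $P_1^{(n+1)}=P_1^{(n)}$ or $\max_js_j^{(n)}\ge s_1^{(n)}+\gamma$. Then $\sum_nP_1^{(n)}=\infty$ on that path.

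**PROOF:** If $P_1$ changes only finitely often, it is eventually a positive constant. Otherwise let $n_1<n_2<\cdots$ be the late steps at which it changes. By Lemma 1(d) and (2), there is a $c'>0$ such that
$$P_1^{(n)}=P_1^{(n_{i+1})}\ge c'/n_{i+1}\qquad(n_i<n\le n_{i+1}).$$
So $\sum_nP_1^{(n)}\ge c'\sum_i(1-n_i/n_{i+1})$. This diverges because $\prod_in_i/n_{i+1}=0$. □

**PROOF (of Theorem 1):** If action 1 is chosen infinitely often, it almost surely receives infinitely many favorable rewards, and Lemma 8 gives convergence. This proves (i), since $\sum P_1^{(n)}\ge\sum q_n=\infty$.

For (iii), suppose that action 1 is chosen finitely often. If its final stored reward is 1, Lemma 8 applies. If it is 0, then at each late step either all stored rewards are 0 and nothing moves, or the largest is 1. Lemma 10 gives $\sum P_1^{(n)}=\infty$, so this case has probability zero.

For (ii) we may assume that $\sum q_n<\infty$. Then $q=0$ and $nq_n\to0$, so $g_n\le2a_n$ for large $n$. Suppose that action 1 is chosen finitely often with positive probability. Then for some time $t$ and some set $S\not\ni1$, the event
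$$\mathcal E=\{\text{from step }t\text{ on only actions of }S\text{ are chosen, each infinitely often}\}$$
has positive probability.

Let $\underline v=\max_{j\in S}\min\operatorname{supp}F_j$, and let $v_k=s_k^{(t-1)}$ for $k\notin S$. By continuity, the $v_k$ almost surely differ from one another, from all the means, and from $\underline v$. Fix a state at time $t$ that has this property and satisfies $\Pr_t[\mathcal E]>0$.

CASE 1: $v_1<\underline v$. On $\mathcal E$, Lemma 10 almost surely applies with $\gamma=\underline v-v_1$. So action 1 is chosen infinitely often, a contradiction.

CASE 2: $v_1>\underline v$. Let $\Pr'$ be the law of the process from time $t$ when each $k\notin S$ always pays $v_k$. The two processes agree until an action outside $S$ is chosen, so $\Pr'[\mathcal E]>0$.

The new environment has a unique best action $b$. From now on write $d_n=1-P_b^{(n)}$. On $\mathcal E$ the stored reward of $b$ is almost surely at least its mean infinitely often, whether or not $b\in S$. By Lemmas 8 and 9, $\Pr'$-almost surely on $\mathcal E$,
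$$d_n\to0,\qquad\sum_{m\le n}d_m=O\Big(\sum_{m\le n}a_m\Big).$$
Therefore $b\in S$, and $d_n\le\sqrt{a_n}$ infinitely often.

Start at a large time $n$ with $d_n\le\sqrt{a_n}$. Let $\sigma\ge n$ be the first step that chooses an action outside $S$. We show that $\Pr'_n[\sigma<\infty]$ is bounded below, uniformly in $n$ and in the state. By Lévy's zero-one law, this contradicts $\Pr'[\mathcal E]>0$.

Let $\Pr''$ be the law from this state when, in addition, each $F_j$ with $j\in S\setminus\{b\}$ is conditioned on $[0,v_1)$. This is possible because $\rho_*=\min_{j\in S}F_j([0,v_1))>0$. No mean increases, so $b$ remains the unique best action and Lemma 9 applies. Choose $\gamma>0$ with $\rho_b=F_b([0,v_1-\gamma])>0$, and put $T=8K^2/(\rho_b\gamma)$. Let $n'$ be the first index with $\tau(n,n')\ge T$, and let $\theta$ be the first $m\ge n$ with $d_m>\epsilon_0$.

*Few steps avoid $b$.* By (8), (9) and optional stopping,
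$$E''\Big[\frac{d_{\theta\wedge n'}^2}{a_n}+\delta\sum_{m=n}^{(\theta\wedge n')-1}d_m\Big]\le C(1+T).$$
Hence $\Pr''[\theta\le n']=O(a_n)$. Let $Y$ count the steps in $[n,n')$ that do not choose $b$. By the same bound and Markov's inequality, there is a constant $Y_0$ such that $\Pr''[Y>Y_0]\le1/4$ for large $n$.

*Some step leaves $S$.* Call an action other than $b$ *high* while its stored reward is at least $v_1$. Action 1 is always high. Under $\Pr''$, an action of $S$ is never high after it has been chosen. So at most $K$ of the steps $n,\dots,\sigma$ choose a high action.

Suppose that $m<\theta$ and $m\le\sigma$. With conditional probability at least $\rho_b/2$, step $m$ chooses $b$ and returns at most $v_1-\gamma$. Then $m+1\le\sigma$, action $b$ is active, and the maximal stored reward belongs to a high action. By Lemma 1(c), that action has probability at least $\gamma a_m/K$ at step $m+1$. Summing over $n\le m<n'$,
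$$K\ge\frac{\rho_b\gamma T}{2K}\,{\Pr}''[\sigma\ge n',\ \theta>n'].$$
By the choice of $T$, the probability on the right is at most $1/4$.

It follows that $\Pr''[\sigma<n',\,Y\le Y_0]\ge1/4$ for large $n$. Undoing the conditioning costs a factor of at least $\rho_*$ for each of at most $Y_0$ rewards. Thus $\Pr'_n[\sigma<\infty]\ge\rho_*^{Y_0}/4$, as required. □

**PROOF (of Theorem 2):** (a) The means are $1/2$ and $1/3$. With probability $1/2$ we have $s_1^{(0)}=0$. From this state, let $Q$ be the law of recursion (1) when action 2 is always chosen. The actual automaton never chooses action 1 with probability at least $\frac12E_Q\prod_n(1-P_1^{(n)})$. On that event $\sum P_1^{(n)}<\infty$ almost surely, so $P_1^{(n)}\to0$. It therefore suffices to show that $Q[\sum P_1^{(n)}<\infty]>0$.

Put $x_n=P_1^{(n)}-q_n$. Under $Q$, $P_1$ falls by $a_nU^2/2$ if this is less than $x_n$, and is otherwise unchanged. The conditional mean fall is
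$$\phi_n=\frac{a_n}6\min\{1,2x_n/a_n\}^{3/2}.$$
For large $n$, $\phi_n\ge\min\{a_n/6,\ x_n^{3/2}/3\}$. Since $E_Q\sum\phi_n\le1$ and $\sum a_n=\infty$, $P_1^{(n)}$ decreases to 0 almost surely.

Choose $c_1>0$ with $na_n\ge12c_1$ for all $n$. For large $n$ with $x_n\le c_1$, we have $n\phi_n\ge2x_n$ unless $x_n<36/n^2$. Hence
$$E_n\big[(n+1)P_1^{(n+1)}\big]-nP_1^{(n)}\le q_n-x_n+72/n^2.$$
Take a large $t$ with $Q[P_1^{(t)}\le c_1]>0$ and sum over $n\ge t$. On that event $\sum x_n$ has finite conditional expectation, so $\sum P_1^{(n)}<\infty$ almost surely.

(b) Suppose that $a_n\log n\ge\gamma>0$ along a subsequence. For such $n$, divide $[n/2,n)$ into blocks of length $\ell=\lfloor(\log n)/10\rfloor$.

At a late step $m$ with $P_1^{(m)}\ge1/2$, action 1 is chosen and pays at most $0.2$ with probability at least $1/10$. In that case $P_1$ falls by at least $a_m/10$. So in each block, with conditional probability at least $10^{-\ell}\ge n^{-1/4}$, either $P_1<1/2$ at some step or $P_1$ falls by at least $\ell a_n/10\ge\gamma/200$.

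The number of blocks is of order $n/\log n$, so this happens in some block with probability tending to one along the subsequence. That is incompatible with convergence to $q_{max}>1/2$ on any event of positive probability. □

**PROOF (of Theorem 3):** We have $\delta\sum_{m\le n}d_m\le R_n\le\sum_{m\le n}d_m$.

(a) The upper bound follows from Theorem 1 and Lemma 9. For the lower bound, note first that $d_m\ge q_m-q$. In the environment of Theorem 2(b), the preceding proof shows that $\Pr_m[d_{m+1}\ge a_m/10]\ge1/10$ at each late step with $P_1^{(m)}\ge1/2$. By Theorem 1(ii), almost surely all late steps are of this kind. The martingale strong law now gives the lower bound.

(b) By (10), it suffices to show that $E[\Lambda]<\infty$. For large $n$, divide $[n^{1/2},n^{3/4}]$ into consecutive blocks on each of which $\sum\min(a_m,q_m)$ lies in $[T_0+2,T_0+3]$. There are at least $c_0\log n/(4T_0+12)-O(1)$ such blocks.

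Consider an initial part of a block on which this sum lies in $[1,2]$. Action 1 receives a favorable reward there with conditional probability at least $1-e^{-\rho}$. The rest of the block has $\tau$-length at least $T_0$. By Lemma 8, the block yields a safe time with conditional probability at least $c$.

So $[n^{1/2},n^{3/4}]$ contains no safe time with probability $O(n^{-cc_0})$. Here $c$ depends only on the environment, and we choose $c_0$ so that $cc_0\ge2$.

Let $\epsilon=\min\{p_0,\epsilon_0/2\}$. Since $\tau(\lceil n^{3/4}\rceil,n)\to\infty$, Lemma 5 gives
$$\Pr[\Lambda>n]\le\Pr[N_\epsilon>n^{1/2}]+O(n^{-2}).$$
This is summable because $E[N_\epsilon^2]<\infty$. □
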